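\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tpu}{\gamma^{pu}}
\newcommand{\fpu}{\eta^{pu}}
\newcommand{\ppu}{\rho^{pu}}
\newcommand{\Jpu}{J^{pu}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\aucpu}{\mathrm{AUC}^{pu}}
\newtheorem{theorem}{Theorem}

\title{A Shear Proof of Performance Recovery in Positive-Unlabeled Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluating a classifier with unlabeled examples in place of negatives distorts its measured performance. Jain, White, and Radivojac showed how to undo this distortion for the error rates, the precision and the area under the ROC curve, even when the labeled positives are noisy. Their proof of the area formula, like the shorter proof by random pairs, expands a product of two mixtures into four terms and then recombines them. We prove their full theorem without this expansion. When the height of an ROC curve is measured from the diagonal, mixing the classes acts as a shear followed by a vertical compression. The shear preserves area and the compression rescales it, which gives the formula. The argument needs no integration by parts and no interpretation of the area as a probability, and it applies to curves that are neither smooth nor monotone.
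\end{abstract}

\section{Introduction}
A binary classifier is usually judged by how often it accepts positive and negative examples. The receiver operating characteristic (ROC) curve records these two rates over a range of operating points, and the area under it (AUC) summarizes them in one number \citep{Fawcett2006}. In positive-unlabeled learning there is no sample of negatives, and an unlabeled sample commonly takes its place \citep{Elkan2008}. The measured rates then refer to mixtures of the two classes.

\citet[Theorem 1]{Jain2017} proved that the true rates, precision and AUC can all be recovered from the measured ones, given the fractions $\alpha$ and $\beta$ of actual positives in the unlabeled and labeled populations. Most of their proof concerns the AUC, for which \citet{Menon2015} had an equivalent formula. It splits the area into four integrals and evaluates them in turn. The simplest alternative known to us first identifies the area with the probability of correctly ranking a random pair, and then splits into four cases according to the classes of the pair \citep{Charoenphakdee2019,Xie2024}. In both proofs the factor $\beta-\alpha$ appears only at the end, after the products $\alpha\beta$ cancel.

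This paper obtains that factor directly. Measure the height of each ROC point from the diagonal, so that the signed area under the curve becomes $\auc-\frac12$. Mixing slides each point sideways by $\alpha$ times its height and then multiplies the height by $\beta-\alpha$ (Figure~\ref{fig:shear}). Sliding does not change area, so $\auc-\frac12$ is multiplied by $\beta-\alpha$. Undoing the same two moves recovers the rates, and with them the precision.

\begin{figure*}[t]
\centering
\begin{tikzpicture}[scale=2.8,font=\small]
\begin{scope}
\fill[gray!30] (0,0)--(.1,.7)--(.5,.9)--(1,1)--cycle;
\draw (0,0) rectangle (1,1);
\draw[dashed] (0,0)--(1,1);
\draw[thick] (0,0)--(.1,.7)--(.5,.9)--(1,1);
\node[below] at (.5,0) {$\eta$};
\node[left] at (0,.5) {$\gamma$};
\node[above] at (.5,1) {(A)};
\end{scope}
\begin{scope}[shift={(1.4,0)}]
\filldraw[thick,fill=gray!30] (0,0)--(.1,.6)--(.5,.4)--(1,0)--cycle;
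\draw (0,0) rectangle (1,1);
\node[below] at (.5,0) {$\eta$};
\node[left] at (0,.5) {$J$};
\node[above] at (.5,1) {(B)};
\end{scope}
\begin{scope}[shift={(2.8,0)}]
\filldraw[thick,fill=gray!30] (0,0)--(.25,.6)--(.6,.4)--(1,0)--cycle;
\draw[dashed] (0,0)--(.1,.6)--(.5,.4)--(1,0);
\draw (0,0) rectangle (1,1);
\node[below] at (.5,0) {$\fpu$};
\node[left] at (0,.5) {$J$};
\node[above] at (.5,1) {(C)};
\end{scope}
\begin{scope}[shift={(4.2,0)}]
\filldraw[thick,fill=gray!30] (0,0)--(.25,.3)--(.6,.2)--(1,0)--cycle;
\draw[dashed] (0,0)--(.25,.6)--(.6,.4)--(1,0);
\draw (0,0) rectangle (1,1);
\node[below] at (.5,0) {$\fpu$};
\node[left] at (0,.5) {$\Jpu$};
\node[above] at (.5,1) {(D)};
\end{scope}
\end{tikzpicture}
\caption{\small The proof of the area formula, drawn for $\alpha=\frac14$ and $\beta=\frac34$. (A) A true ROC curve ($\gamma$ = true positive rate; $\eta$ = false positive rate). The shaded area is $\auc-\frac12=0.33$. (B) The same curve with its height $J=\gamma-\eta$ measured from the diagonal. (C) Each horizontal slice slides right by $\alpha J$, and the area is still $0.33$. (D) Heights are multiplied by $\beta-\alpha$. The result is the positive-unlabeled curve, with area $\aucpu-\frac12=0.165$.}
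\label{fig:shear}
\end{figure*}

\section{Problem formulation}
We keep the notation of \citet{Jain2017}. Positive and negative examples have distributions $f_1$ and $f_0$ on an input space $\mathcal{X}$. The unlabeled sample $X$ and the labeled sample $X_1$, both nonempty, are drawn respectively from
\begin{align*}
f&=\alpha f_1+(1-\alpha)f_0,\\
g&=\beta f_1+(1-\beta)f_0,
\end{align*}
where $0\le\alpha<\beta\le1$. The labeled data is \emph{clean} if $\beta=1$ and \emph{noisy} otherwise. We write $c=|X_1|/(|X|+|X_1|)$.

A classifier $h:\mathcal{X}\to\{0,1\}$ has true and false positive rates
\[
\gamma=\EE_{f_1}[h],\qquad \eta=\EE_{f_0}[h].
\]
Evaluating it on labeled versus unlabeled data gives instead
\[
\tpu=\EE_{g}[h],\qquad \fpu=\EE_{f}[h].
\]
The same definitions apply to a randomized classifier, with $h(x)\in[0,1]$ the probability of accepting $x$. The precision $\rho$ is the fraction of positives among the accepted examples from $f$. Its counterpart $\ppu$ is the fraction of labeled examples among those accepted from the pool $cg+(1-c)f$. Statements about precision assume $\fpu>0$, since otherwise $\rho$ is undefined.

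\section{Methods}
A family of classifiers traces an ROC curve $(\eta,\gamma)$ and a positive-unlabeled curve $(\fpu,\tpu)$. As usual, the family begins with $h\equiv0$ and ends with $h\equiv1$. Any gap is bridged by randomizing between the classifiers at its ends, which draws a straight segment in both plots. Both curves thus run from $(0,0)$ to $(1,1)$, and their areas are the integrals along them,
\[
\auc=\int\gamma\,d\eta,\qquad \aucpu=\int\tpu\,d\fpu .
\]
When $\gamma$ is a differentiable function of $\eta$, read $du$ as $u'(\eta)\,d\eta$; these are then the definitions of \citet{Jain2017}.\footnote{Their proof uses the same endpoints, through $\gamma(0)=0$ and $\gamma(1)=1$. This convention is necessary. If $\gamma\equiv1$, $\beta=1$ and the initial segment is omitted, the integrals are $1$ and $1-\alpha$, and Equation~\ref{eq:auc} fails for $\alpha>0$.} More generally, they are Riemann--Stieltjes integrals along any continuous curve of finite length. This includes the curve obtained by thresholding any score, with or without ties, because that curve is monotone.

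Apart from linearity, we use one fact about integrals. If $u$ runs from $a$ to $b$ along the curve, then
\begin{equation}\label{eq:udu}
\int u\,du=\tfrac12(b^2-a^2).
\end{equation}
In the differentiable case this is the fundamental theorem of calculus. In the Stieltjes case it holds because the trapezoidal sums $\sum_i\frac12(u_i+u_{i-1})(u_i-u_{i-1})$ telescope.

\subsection{The case of clean positive data}
The idea is easiest to see when $\beta=1$. Let
\[
J=\gamma-\eta,\qquad \Jpu=\tpu-\fpu
\]
be the heights of a classifier above the diagonal in the two plots. If this classifier is the only vertex of the ROC curve, the curve and the diagonal enclose a triangle of signed area $J/2$. In the positive-unlabeled plot the apex has moved and its height is $\Jpu=(1-\alpha)J$, but the base is the same. The area is therefore multiplied by $1-\alpha$, wherever the apex lands. We next show that the sideways motion is just as harmless for a general curve and a general $\beta$.

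\subsection{The case of (possibly) noisy positive data}

\begin{theorem}[\citealp{Jain2017}]\label{thm:main}
The rates of every classifier satisfy
\begin{align}
\gamma&=\frac{(1-\alpha)\tpu-(1-\beta)\fpu}{\beta-\alpha},\label{eq:tpr}\\
\eta&=\frac{\beta\fpu-\alpha\tpu}{\beta-\alpha},\label{eq:fpr}
\end{align}
and its precision satisfies
\begin{align}
\rho&=\frac{\alpha\gamma}{\fpu}\label{eq:pr1}\\
&=\frac{\alpha(1-\alpha)}{\beta-\alpha}
\left(\frac{1-c}{c}\,\frac{\ppu}{1-\ppu}-\frac{1-\beta}{1-\alpha}\right).\label{eq:pr2}
\end{align}
For the ROC curve of a family of classifiers, in particular a family $\{h_\eta\}$ indexed by its false positive rate $\eta\in[0,1]$,
\begin{equation}\label{eq:auc}
\auc=\frac{\aucpu-\frac{1-(\beta-\alpha)}{2}}{\beta-\alpha}.
\end{equation}
Finally, $\auc>\aucpu$ holds exactly when $\aucpu>\frac12$ and $\beta-\alpha<1$.
\end{theorem}

\begin{proof}
Averaging $h$ over $f$ and $g$ gives $\fpu=\eta+\alpha J$ and $\tpu=\eta+\beta J$. Hence mixing is a shear and a compression:
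\begin{equation}\label{eq:shear}
\fpu=\eta+\alpha J,\qquad \Jpu=(\beta-\alpha)J.
\end{equation}

\emph{Rates.} Substituting $J=(\tpu-\fpu)/(\beta-\alpha)$ into $\eta=\fpu-\alpha J$ and $\gamma=\eta+J$ gives \eqref{eq:fpr} and \eqref{eq:tpr}.

\emph{Precision.} Under $f$, the accepted examples have mass $\fpu$ and the accepted positives have mass $\alpha\gamma$, which is \eqref{eq:pr1}. In the pool, the accepted labeled and unlabeled examples have masses $c\tpu$ and $(1-c)\fpu$, so
\[
\frac{1-c}{c}\,\frac{\ppu}{1-\ppu}=\frac{\tpu}{\fpu}.
\]
Thus \eqref{eq:pr2} is \eqref{eq:tpr} multiplied by $\alpha/\fpu$.

\emph{Area.} Both $\eta$ and $\fpu$ run from $0$ to $1$, so by \eqref{eq:udu} we have $\auc-\frac12=\int J\,d\eta$ and $\aucpu-\frac12=\int\Jpu\,d\fpu$. The height $J$ runs from $0$ to $0$, so $\int J\,dJ=0$. By \eqref{eq:shear},
\begin{equation}\label{eq:area}
\begin{aligned}
\aucpu-\tfrac12&=(\beta-\alpha)\int J\,(d\eta+\alpha\,dJ)\\
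&=(\beta-\alpha)\left(\auc-\tfrac12\right),
\end{aligned}
\end{equation}
which is \eqref{eq:auc}. For the last claim, dividing $\aucpu-\frac12$ by $\beta-\alpha\in(0,1]$ strictly increases it exactly when it is positive and $\beta-\alpha<1$.
\end{proof}

\section{Consequences for estimation}
\citet{Jain2017} compare two estimators of the AUC experimentally. The \emph{direct} one applies Equation~\ref{eq:auc} to the measured area. The \emph{indirect} one converts each point by Equations~\ref{eq:tpr}--\ref{eq:fpr}, repairs the resulting curve, and takes its area. The proof above locates the difference between them.

Take an empirical positive-unlabeled polygon from $(0,0)$ to $(1,1)$, and convert its vertices, in their original order, using any estimates $\hat\alpha<\hat\beta$. The new polygon may double back or leave the unit square. However, it has the same endpoints, and the two polygons satisfy \eqref{eq:shear} with $\hat\alpha,\hat\beta$ in place of $\alpha,\beta$. Nothing else was used to derive \eqref{eq:area}. The signed trapezoidal area under the converted polygon therefore \emph{equals} the direct estimate, on every sample. When areas are computed by trapezoids, the two estimators can differ only through their post-processing: clipping in the direct method, and discarding, sorting and raising points in the indirect one.

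\section{Related work}

\subsection{Evaluation metrics}
The ingredients of the proof are classical. The height $J$ is the index of \citet{Youden1950}. Twice the area between the ROC curve and the diagonal is the Gini coefficient \citep{Hand2001}. That a shear preserves area is an instance of Cavalieri's principle. For $\beta=1$, the positive-unlabeled curve is the cumulative accuracy profile of credit scoring, and Equation~\ref{eq:auc} amounts to the known identity between the accuracy ratio and $2\auc-1$ \citep{Engelmann2003}. \citet{Flach2011} relate the AUC linearly to classification loss averaged over thresholds, an idea close to integrating $J$ along the curve.

\subsection{Correction for class priors and noise}
The pointwise correction of error rates under mutual contamination also appears in \citet{Blanchard2016}. The closest precursor of our argument is due to \citet{Menon2015}. Their relation between clean and corrupted balanced errors is the second identity in \eqref{eq:shear}, because the balanced error is $(1-J)/2$, and they view the AUC through an average of balanced errors over thresholds. That identity alone does not give the area formula, since mixing also changes the weights of the thresholds. Our contribution is to recognize this change as a shear, which has no effect on area.

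The pairwise proof is given by \citet[Theorem 1]{Xie2024} and, for all symmetric losses, by \citet{Charoenphakdee2019}; \citet{Siddiquee2026} use it with one contaminated sample. It rests on the theorem that the area under the ROC curve of a score is the probability that a positive outranks an independent negative, with ties counted as one half \citep{Bamber1975}. One applies this theorem to both curves, conditions on the classes of the pair, and evaluates three of the four cases by symmetry. This yields
\begin{align*}
\aucpu={}&\beta(1-\alpha)\auc+\alpha(1-\beta)(1-\auc)\\
&+\tfrac12\alpha\beta+\tfrac12(1-\alpha)(1-\beta),
\end{align*}
after which the coefficients are collected. \citet{Jain2017} arrive at the same four terms using \eqref{eq:udu} and integration by parts.

Our proof never forms this expression (Table~\ref{tab:proofs}). The pairwise proof has the merit of extending to surrogate losses. As a proof of Theorem~\ref{thm:main}, however, it needs the ranking theorem as an extra step, and that step requires the classifiers to be thresholds of a single score. We also shorten the treatment of precision. The original proof expands the mixtures a second time and divides by $\alpha$, whereas here Equation~\ref{eq:pr2} is a multiple of Equation~\ref{eq:tpr}, also when $\alpha=0$.

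\begin{table}[t]
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\caption{\small What each proof of Equation~\ref{eq:auc} uses. Extra terms are those that must be evaluated besides the true area itself.}
\label{tab:proofs}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
 & Original & Pairwise & Shear\\
\hline\hline
Ranking theorem & no & yes & no\\
Integration by parts & yes & no & no\\
Extra terms & three & three & one, equal to $0$\\
Cancellation of $\alpha\beta$ & yes & yes & no\\
Curves covered & differentiable & of one score & finite length\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have derived every part of the recovery theorem of \citet{Jain2017} from the two identities $\fpu=\eta+\alpha J$ and $\Jpu=(\beta-\alpha)J$. They also explain the form of the result. Recovering a point of the ROC curve means undoing both a shear and a compression, and so requires both $\alpha$ and $\beta$. The area is unaffected by the shear, and so its recovery requires only $\beta-\alpha$.

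\end{document}
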